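# On the Threshold for Stable Cooperation in the Symmetric Iterated Prisoner's Dilemma with Paid Incentives: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning agents can escape mutual defection in the Prisoner's Dilemma (PD) by paying each other to cooperate. For two identically initialized gradient learners, Sun, Pieroth, Schmid, Wirsing and Belzner determined exactly when the probability of cooperation converges to 1. We give a shorter proof of their theorem, for all payoffs, learning rates and initial values that it covers. The proof uses no auxiliary lemma. Its main observation is that, at or above the threshold, the net incentive either reaches its maximum or grows in every step by at least a fixed multiple of the probability of defection. In the same symmetric setting, this also bounds the expected total number of defections at or above the threshold, and the time to full cooperation strictly above it.**

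***Index Terms*—Prisoner's Dilemma, Cooperation, Paid Incentives, Projected Gradient Ascent**

## I. Introduction

Autonomous agents that share an environment often face a conflict between private gain and the common good. Payments can ease this conflict, since an agent that profits from the cooperation of another may pass on part of the profit. When the payments are learned too, however, a new difficulty appears. The more reliably the recipient cooperates, the more the payer saves by lowering its offer.

Sun et al. [1] resolved this tension for the iterated PD (IPD) with paid incentives. Let $\alpha$ be the policy learning rate, $\gamma$ the discount factor, $R$ the payoff for mutual cooperation and $S$ the payoff of an exploited cooperator. Their main result [1, Theorem 2] says that two agents with equal initial values converge to mutual cooperation if and only if

$$\frac{\alpha}{1-\gamma}(R-S)\ge 1.$$

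Their proof has three stages. A lemma eliminates the incentive for defection in finite time. An argument by contradiction, along a subsequence of times, then gives convergence. Finally, an estimate of the exit time from a suitably chosen neighborhood of 1 gives the converse.

In this work, one telescoping inequality for the *difference* of the two incentives takes the place of the lemma and the subsequence argument. Monotonicity takes the place of the exit-time estimate. Our contributions are these:

- We give a short, self-contained proof of the whole theorem, including the case of equality and nonzero initial incentives for defection.
- For equal initial values, we deduce a bound on the expected number of defections when the condition holds, and on the convergence time when it holds strictly.
- We give two exact examples. They show that finite-time convergence can fail at equality, and that the symmetry assumption cannot be dropped in general.

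Section II reviews earlier work. Section III states the model and proves the theorem, Section IV presents the examples, and Section V closes with open questions.

## II. Related Work

Several mechanisms let learning agents influence each other through rewards. Schmid et al. [2] introduce markets in which rewards are traded for actions, and Lupu and Precup [3] study gifts of reward. Yang et al. [4] let each agent learn its incentives by differentiating through the learning step of the recipient. For one PD payoff matrix, they prove convergence to mutual cooperation. More recently, Altmann et al. [5] proposed a reward exchange that makes cooperation dominant in a general PD. They treat a different mechanism and do not claim convergence of the learning dynamics.

The closest work is [1], which extends the analysis of [4] to general payoffs and to incentives deducted from the payer's reward. It contains the only earlier proof of the theorem known to us. We take from it the model, the reduction by symmetry, and the observation that the incentive update is affine in the probability of cooperation. The idea behind the converse, that near-certain cooperation drives the payment to zero, is also due to [1]. Summing the increments of a bounded monotone potential is a standard device in the analysis of gradient methods. What we add is the choice of the net incentive as this potential, together with a shorter way to finish the converse.

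## III. Iterated Prisoner's Dilemma with Paid Incentives

Each of two players either cooperates or defects. Two cooperators earn $R$ each and two defectors earn $P$ each. A lone defector earns $T$ and leaves $S$ to the cooperator. The payoffs satisfy $T>R>P>S$. The customary condition $2R>T+S$ will not be needed.

Fix learning rates $\alpha,\beta>0$ and a discount factor $\gamma\in[0,1)$, and write

$$a=\frac{\alpha}{1-\gamma},\qquad b=\frac{\beta}{1-\gamma},\qquad M=T-S,\qquad \kappa=a(R-S)-1.$$

When the opponent switches from defection to cooperation, a player who cooperates with probability $x$ gains

$$f(x)=(1-x)(T-P)+x(R-S).$$

Both $T-P$ and $R-S$ lie strictly between $0$ and $M$. With $k=\min\{T-P,R-S\}$, we therefore have

$$0<k\le f(x)<M\qquad\text{for all }x\in[0,1]. \tag{1}$$

Let $\Gamma_I(x)$ denote the point of the closed interval $I$ nearest to $x$.

**Definition 1** ([1]). *In round $t$ of the* IPD with paid incentives, *agent $i$ cooperates with probability $\theta^i_t\in[0,1]$. It offers its opponent $c^i_t\in[0,M]$ for cooperating and $d^i_t\in[0,M]$ for defecting. For $\{i,j\}=\{1,2\}$, the updates are*

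$$\theta^j_{t+1}=\Gamma_{[0,1]}\Big(\theta^j_t+a\big[f(\theta^i_t)-M+c^i_t-d^i_t\big]\Big), \tag{2}$$

$$c^i_{t+1}=\Gamma_{[0,M]}\big(c^i_t+b\,r^i_t\big),\qquad d^i_{t+1}=\Gamma_{[0,M]}\big(d^i_t-b\,(r^i_t+1)\big), \tag{3}$$

*where $r^i_t=a f(\theta^i_{t+1})-\theta^j_{t+1}$.*

Since $f(x)=(R+P-T-S)x+T-P$, these are exactly the update rules (8)–(17) of [1]. There, $c^i_t$, $d^i_t$ and $r^i_t$ are called $\eta^i_{C,t}$, $\eta^i_{D,t}$ and $r^i_{C,t}$.

**Assumption 1** (symmetry). *$(\theta^1_0,c^1_0,d^1_0)=(\theta^2_0,c^2_0,d^2_0)$.*

Both agents follow the same rules, so under this assumption their values agree in every round. We then drop the superscripts and have

$$r_t=a(T-P)(1-\theta_{t+1})+\kappa\,\theta_{t+1}. \tag{4}$$

As in the proof in [1], *sustained mutual cooperation* means $\theta_t\to1$.

**Theorem 1** ([1, Theorem 2]). *In an IPD with paid incentives satisfying Assumption 1, $\theta_t\to 1$ if and only if $\kappa\ge0$.*

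*Proof.* *a) Case 1: $\kappa\ge0$.* By (4), $r_t\ge0$. Hence $c_t$ never falls and $d_t$ never rises, so the net incentive $u_t=c_t-d_t\in[-M,M]$ is nondecreasing.

If $u_t$ reaches $M$, it stays there. By (1) and (2), from then on $\theta_{t+1}\ge\min\{1,\theta_t+ak\}$, so $\theta_t\to1$.

Otherwise, for every $t$ we have $u_{t+1}<M$, that is, $c_{t+1}<M$ or $d_{t+1}>0$. At least one of the two steps in (3) is therefore not shortened by the projection, and

$$u_{t+1}-u_t\ \ge\ b\,r_t\ \ge\ ab(T-P)(1-\theta_{t+1}). \tag{5}$$

The left-hand sides sum to at most $2M$, so again $\theta_t\to1$.

*b) Case 2: $\kappa<0$.* Suppose that $\theta_t\to1$. Then $r_t\to\kappa<0$ by (4), so $c_t=0$ for all large $t$ by (3). For these $t$, the bracket in (2) is negative, because $f<M$. Thus $\theta_t$ is eventually below 1 and nonincreasing, which contradicts $\theta_t\to1$. $\square$

This completes the proof of the main theorem of [1]. The same argument also yields quantitative information. Finite-time convergence for $\kappa>0$ is announced without proof in [1, Section V], and part (ii) below establishes it with an explicit bound.

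**Corollary 2.** *Let Assumption 1 hold.*

*(i) If $\kappa\ge0$, then*

$$\sum_{t\ge1}(1-\theta_t)\le\frac{2M}{ab(T-P)}+\Big\lceil\frac1{ak}\Big\rceil .$$

*In particular, almost surely only finitely many defections occur.*

*(ii) If $\kappa>0$ and $m=\min\{a(T-P),\kappa\}$, then $\theta_t=1$ for all*

$$t\ge\Big\lceil\frac{2M}{bm}\Big\rceil+\Big\lceil\frac1{ak}\Big\rceil.$$

*Proof.* Let $\tau\le\infty$ be the first time at which $u_t=M$. Case 1 shows that (5) holds whenever $t+1<\tau$, and that $\theta_t=1$ whenever $t\ge\tau+\lceil1/(ak)\rceil$.

(i) By (5), the terms with $1\le t<\tau$ sum to at most $2M/(ab(T-P))$. At most $\lceil1/(ak)\rceil$ of the later terms are nonzero, and each is at most 1. The sum is the expected number of defections of one agent after round 0, so that number is almost surely finite.

(ii) By (4), $r_t\ge m$. Put $n=\lceil2M/(bm)\rceil$. If $\tau>n$, then (5) gives $u_n\ge u_0+nbm\ge M$, a contradiction. Hence $\tau\le n$. $\square$

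**Remark 3.** For payoffs with $T-P\ge R-S$, the proof works without Assumption 1: both probabilities converge to 1 if and only if $\kappa\ge0$. Indeed, $\kappa\ge0$ then implies $af\ge1$ on $[0,1]$, so $r^i_t\ge1-\theta^j_{t+1}\ge0$. Case 1 applies to $u^i_t=c^i_t-d^i_t$ and $\theta^j_t$, with $b(1-\theta^j_{t+1})$ as the last term of (5). Conversely, if both probabilities tend to 1, then $r^i_t\to\kappa$, and Case 2 applies to $c^i_t$ and $\theta^j_t$. This covers the payoffs $(T,R,P,S)=(0,-1,-2,-3)$ used in [4] and in [1, Section IV].

## IV. Illustrative Results

Two exact trajectories mark the limits of these statements. Both payoff matrices also satisfy $2R>T+S$.

*a) At the threshold, convergence can take infinitely many steps.* Let $(T,R,P,S)=(7,4,1,0)$, $a=1/4$ and $b=2/9$. Then $M=7$, $f(x)=6-2x$ and $\kappa=0$. Consider the symmetric state $(\theta,c,d)=(1-e,\,3-e,\,0)$ with $0<e\le1$. The policy step is $e/4$. Hence $r=9e/8$, the step of $c$ is also $e/4$, and $d$ stays at 0. The next state thus has the same form, with $3e/4$ in place of $e$. Starting from $(0,2,0)$, we obtain

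$$\theta_t=1-(3/4)^t<1\qquad\text{for all }t.$$

So finite-time convergence does not extend to $\kappa=0$.

*b) Without symmetry, the agents can exploit each other in turn forever.* Let $(T,R,P,S)=(6,5,4,0)$, $a=1/4$ and $b=12$. Then $M=6$, $f(x)=2+3x$ and $\kappa=1/4>0$. Start from

$$(\theta^1_0,c^1_0,d^1_0)=(1,6,0),\qquad(\theta^2_0,c^2_0,d^2_0)=(0,0,0).$$

The policy steps before projection are $-1$ and $5/4$, so $(\theta^1_1,\theta^2_1)=(0,1)$. Next, $r^1_0=-1/2$ and $r^2_0=5/4$, which gives $(c^1_1,c^2_1)=(0,6)$ and $d^1_1=d^2_1=0$. The agents have exchanged their states. The trajectory has period two, and neither probability converges although $\kappa>0$.

## V. Summary and Further Work

The threshold of Sun et al. for symmetric agents follows from two monotonicity arguments. At or above the threshold, defection raises a bounded net incentive, whose maximum value enforces cooperation. Below it, convergence to cooperation would end the payments for cooperating, after which the probability of cooperation would drop below 1 and never rise again. Neither argument needs to know the limit of the incentive for defection.

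**Further Work** For $\kappa<0$, the theorem does not say whether $\theta_t$ settles or oscillates. This question is raised in [1] and is not answered here. For unequal initial values, Remark 3 leaves the payoffs with $T-P<R-S$. Our periodic example uses a large incentive step, and it would be useful to know whether $\kappa>0$ ensures cooperation there when $\beta$ is small enough.
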